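\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Indc{\mathbf{1}}
\def\OO{\mathrm{O}}
\def\cL{\mathcal{L}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\allowdisplaybreaks

\title{A Short Proof of Constant Regret for\\ Cascading Bandits With Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An edge server that passes queries through a cascade of inference models must learn from user feedback how to order them. Sri Prakash, Karamchandani and Moharir showed that the Lower Confidence Bound (LCB) algorithm and Thompson Sampling do so with $\OO(1)$ regret. We give one short proof of both results. A shift of the likelihood function shows that a single likelihood ratio bounds the tail of both the empirical mean and the posterior sample, and the expectation of this ratio shrinks by a fixed factor in every slot. The proof uses no probabilistic inequality beyond Markov's and gives explicit constants. We also treat the boundary instances in which some model answers every query that reaches it.
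\end{abstract}

\begin{IEEEkeywords}
cascade bandits, Thompson Sampling, constant regret
\end{IEEEkeywords}

\section{Introduction}
Inference at the network edge can be served by several small models arranged in a cascade. Each model has a scoring module that accepts or rejects its answer. The user sees the first accepted answer and reports whether it was satisfactory. Since an accepted answer can be wrong, the order of the models matters, and the server has to learn it from these reports.

Sri Prakash, Karamchandani and Moharir \cite{source} formulated this task as a bandit problem. It is a relative of the cascade model of \cite{kveton} and of its variants with two-level feedback \cite{cheng} and with noisy, costly observations \cite{kaluguri}. Their main result \cite[Theorems 6 and 7]{source} is that LCB and Thompson Sampling (TS) have $\OO(1)$ regret. They also show that two policies that commit to an ordering have logarithmic regret, which we do not revisit. LCB and TS are analysed separately in \cite{source}. For TS, the regret of each pair of arms is split into three terms. These are bounded by four lemmas, which rely on a posterior tail bound from \cite{wang}, an inverse-moment estimate from \cite{agrawal}, and a calculation from \cite{zhong}.

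The reason for constant regret is known. As observed in \cite{source}, an arm gets feedback, wherever it stands, in every slot in which it alone is accepted. The work closest to ours is that of Sar{\i}ta\c{c} and Tekin \cite{saritac}, who proved bounded regret for confidence-bound policies and TS in combinatorial bandits where every arm is observed with probability at least $p^*>0$. Theirs is the simplest earlier route that we know. It first shows that, after a burn-in period, all sample counts are linear with high probability, and then derives a deviation bound for each policy. The resulting constant has order $(1/p^*)^4$, which H\"uy\"uk and Tekin \cite{huyuk} reduced to $(1/p^*)\log(1/p^*)$ for TS. Bounded regret from free observations is also studied in \cite{degenne}.

Our contribution is a proof that needs no preliminary bound on the sample counts, no burn-in period and no regret decomposition. Like \cite{saritac}, we show that every index is close to its true value. We do so with one inequality, \eqref{eq:shift}, between the likelihood function and a translate of it. Integrating the inequality handles TS, and evaluating it at the empirical mean handles LCB. Hoeffding's inequality, the Beta--Binomial identity and inverse moments play no part. When every scoring module sometimes rejects, Lemmas~\ref{lem:contract} and~\ref{lem:tail} and the few lines proving Theorems~\ref{thm:LCB} and~\ref{thm:TS} are the entire argument. Section~\ref{sec:boundary} treats the boundary instances.

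The ingredients are classical. Lemma~\ref{lem:contract} is the usual exponential supermartingale argument, and \eqref{eq:shift} is the monotone likelihood ratio property of translates of a log-concave function. Likelihood ratios appear in earlier analyses of TS, for example \cite{bubeck,jaiswal}.

\section{Problem Setup}
We use the model of \cite{source}. There are $K\ge2$ arms. In slot $t$, arm $i$ outputs $X_i(t)\sim\mathrm{Ber}(\mu_i)$, independently across arms and slots. Before seeing the outputs, the learner picks an ordering $\cL_t$ of the arms. The first arm in $\cL_t$ with output one is shown to the user. We call this arm $I_t$, and put $I_t=\infty$ if there is none. If $I_t=i$, the feedback is zero (an error) with probability $p_i$ and one otherwise, independently of the past and of the other outputs. The reward is the feedback, or zero if no arm is shown.

The arms are labelled so that $0\le p_1<\dots<p_K\le1$, and $\Delta_i'=\min_{j\ne i}|p_i-p_j|$. An arm with $\mu_i=0$ is never shown and can be deleted, so we take all $\mu_i>0$. Let $r_\cL$ be the expected reward of an ordering $\cL$, let $\cL^*=(1,\dots,K)$, and let $\tilde\Delta_{\max}=\max_\cL(r_{\cL^*}-r_\cL)$. The regret of a policy $\pi$ is
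\[
\cR^\pi(T)=\sum_{t=1}^T\E[r_{\cL^*}-r_{\cL_t}].
\]

For $t\ge0$, let $a_i(t)$ and $b_i(t)$ count the zeros and the ones in the feedback for arm $i$ during slots $1,\dots,t$. Put $S_i(t)=a_i(t)+b_i(t)$ and
\[
\hat p_i(t)=\frac{a_i(t)}{S_i(t)},\quad
\theta_i(t)\sim\mathrm{Beta}(a_i(t)+1,\,b_i(t)+1),
\]
with $\hat p_i(t)=0$ if $S_i(t)=0$. The samples $\theta_i(t)$ are drawn independently given $\cF_t$, the history of the first $t$ slots. Let $\cG_t$ consist of $\cF_t$, these samples and the ordering $\cL_{t+1}$. Arm $i$ is shown whenever it is the only arm with output one, so under every policy
\begin{equation}\label{eq:free}
\Prob(I_{t+1}=i\mid\cG_t)\ge\bar\mu_i:=\mu_i\prod_{j\ne i}(1-\mu_j).
\end{equation}
Logarithms are natural, and $0^0=1$.

\section{Results}
We begin with the static optimal policy and two lemmas that hold for every policy. We then apply the lemmas to LCB and TS, and finish with the instances in which some $\mu_i$ equals one.

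\subsection{Static Optimal Policy}
The ordering $\cL^*$ is optimal \cite[Theorem 1]{source}. Indeed, for any fixed outputs, it shows the arm with the smallest error probability among those with output one. Slots that use $\cL^*$ add no regret, so
\begin{equation}\label{eq:regret}
\cR^\pi(T)\le\tilde\Delta_{\max}\sum_{t\ge0}\Prob(\cL_{t+1}\ne\cL^*).
\end{equation}

\begin{remark}\label{rem:sort}
If $|z_i-p_i|<\Delta_i'/2$ for all $i$, then $z_i<(p_i+p_{i+1})/2<z_{i+1}$ for $i<K$. Sorting the arms by $z_i$ therefore gives $\cL^*$.
\end{remark}

\subsection{A Common Tail Bound}
\begin{lemma}\label{lem:contract}
Let $x,y\ge0$ and $\eta\in(0,1]$ satisfy $p_ix+(1-p_i)y\le1-\eta$, and put $W_t=x^{a_i(t)}y^{b_i(t)}$. Under every policy,
\begin{equation}\label{eq:step}
\E[W_{t+1}\mid\cG_t]\le W_t\bigl(1-\eta\,\Prob(I_{t+1}=i\mid\cG_t)\bigr),
\end{equation}
and $\E[W_t]\le(1-\eta\bar\mu_i)^t$ for all $t\ge0$.
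\end{lemma}

\begin{lemma}\label{lem:tail}
Let $t\ge0$ and $\epsilon\in(0,1]$, and let $Z$ be either $\hat p_i(t)$ or $\theta_i(t)$. Under every policy,
\[
\Prob(|Z-p_i|\ge\epsilon)\le2(1-\bar\mu_i\epsilon^2)^t.
\]
\end{lemma}

Both lemmas are proved at the start of the Appendix.

\subsection{LCB}
Algorithm~\ref{alg:LCB} sorts the arms by the indices
\[
L_i(t)=\hat p_i(t)-w_i(t),\qquad w_i(t)=\sqrt{\frac{2\log t}{S_i(t)}},
\]
where $w_i(t)=\infty$ if $S_i(t)=0$. Our proofs are the same if $\log t$ is replaced by $\log(t+1)$.

\begin{algorithm}
\For{$t=0,1,\dots,T-1$}{
\eIf{some arm has $S_i(t)=0$}{
choose $\cL_{t+1}$ with such an arm first\;
}{
form $\cL_{t+1}$ by increasing $L_i(t)$\;
}
play $\cL_{t+1}$ and update the counts\;
}
\caption{LCB \cite{source}}
\label{alg:LCB}
\end{algorithm}

\begin{theorem}\label{thm:LCB}
Suppose that all $\mu_i<1$, and put $A_i=128/(\bar\mu_i\Delta_i'^2)$. For every $T$,
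\[
\cR^{LCB}(T)\le\tilde\Delta_{\max}\sum_{i=1}^KA_i(1+\log A_i)=\OO(1).
\]
\end{theorem}

\begin{proof}
Put $\epsilon_i=\Delta_i'/4$, so that $A_i=8/(\bar\mu_i\epsilon_i^2)$. By Remark~\ref{rem:sort}, $\cL_{t+1}\ne\cL^*$ requires that for some $i$,
\begin{equation}\label{eq:bad}
|\hat p_i(t)-p_i|\ge\epsilon_i\quad\text{or}\quad w_i(t)\ge\epsilon_i.
\end{equation}
This includes the initial phase, where some $w_i(t)=\infty$. By Lemma~\ref{lem:tail}, the probabilities of the first event sum over $t$ to at most $A_i/4$. The second event implies $(t+1)^2e^{-\epsilon_i^2S_i(t)}\ge1$. Markov's inequality and Lemma~\ref{lem:contract}, with $x=y=e^{-\epsilon_i^2}$ and $\eta=\epsilon_i^2/2$, give
\[
\Prob(w_i(t)\ge\epsilon_i)\le(t+1)^2e^{-4t/A_i}.
\]
This is summable, so the regret is bounded by \eqref{eq:regret}. For the stated constant, use $t+1\le A_ie^{t/A_i}$ and
\[
\sum_{t\ge0}\min\{1,A_i^2e^{-2t/A_i}\}\le1+A_i\log A_i+\frac{A_i}{2},
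\]
which follows by comparison with the integral, and note that $1\le A_i/4$.
\end{proof}

\subsection{Thompson Sampling}
Algorithm~\ref{alg:TS} starts from a uniform prior on each $p_i$ and sorts the arms by their posterior samples.

\begin{algorithm}
\For{$t=0,1,\dots,T-1$}{
draw $\theta_1(t),\dots,\theta_K(t)$\;
form $\cL_{t+1}$ by increasing $\theta_i(t)$\;
play $\cL_{t+1}$ and update the counts\;
}
\caption{Thompson Sampling \cite{source}}
\label{alg:TS}
\end{algorithm}

\begin{theorem}\label{thm:TS}
Suppose that all $\mu_i<1$. For every $T$,
\[
\cR^{TS}(T)\le\tilde\Delta_{\max}\sum_{i=1}^K\frac{8}{\bar\mu_i\Delta_i'^2}=\OO(1).
\]
\end{theorem}

\begin{proof}
By Remark~\ref{rem:sort} and Lemma~\ref{lem:tail} with $\epsilon=\Delta_i'/2$,
\[
\Prob(\cL_{t+1}\ne\cL^*)\le2\sum_{i=1}^K\Bigl(1-\frac{\bar\mu_i\Delta_i'^2}{4}\Bigr)^t.
\]
Substitute this in \eqref{eq:regret} and sum the geometric series.
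\end{proof}

\begin{remark}
The proof shows that the probability of a wrong ordering decays exponentially. The regret bound has one term per arm and is linear in $1/\bar\mu_i$. The bound in \cite{source} has terms for each pair of arms and contains $1/\bar\mu_i^2$, although it does not involve $\bar\mu_1$.
\end{remark}

\subsection{Scoring Modules That Always Accept}\label{sec:boundary}
The theorems in \cite{source} state no condition on the $\mu_i$, but their proofs divide by $\bar\mu_2,\dots,\bar\mu_K$. These numbers are positive exactly when all $\mu_i<1$, or when $K=2$ and $\mu_1<\mu_2=1$. The next theorem includes this last case and extends it to every $K$.

\begin{theorem}\label{thm:boundary}
If $\mu_i<1$ for all $i<K$, then $\cR^{LCB}(T)=\OO(1)$ and $\cR^{TS}(T)=\OO(1)$.
\end{theorem}

No weaker condition on the $\mu_i$ alone is sufficient.

\begin{theorem}\label{thm:necessary}
If $\mu_m=1$ for some $m<K$, and $p_1>0$, then $\cR^{LCB}(T)$ and $\cR^{TS}(T)$ tend to infinity.
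\end{theorem}

The proofs are in the Appendix. Neither is needed for Theorems~\ref{thm:LCB} and~\ref{thm:TS}.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
If arm $i$ is not shown in slot $t+1$, then $W_{t+1}=W_t$. If it is shown, $W_t$ is multiplied by $x$ with probability $p_i$ and by $y$ otherwise. This gives \eqref{eq:step}. Now apply \eqref{eq:free}, take expectations, and iterate from $W_0=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Drop the subscript $i$ and let
\[
f_t(z)=z^{a(t)}(1-z)^{b(t)},\qquad 0\le z\le1.
\]
Then $\hat p(t)$ maximises $f_t$, and given $\cF_t$ the density of $\theta(t)$ is proportional to $f_t$. Exchanging the two feedback values exchanges the two tails. It therefore suffices to prove $\Prob(Z\ge u)\le(1-\bar\mu\epsilon^2)^t$ for $u=p+\epsilon$, and we may assume $u\le1$.

Put $h=\epsilon/2$, $v=p+h\in(0,1)$, and $W_t=f_t(u)/f_t(v)$. This has the form in Lemma~\ref{lem:contract}, with $x=u/v$ and $y=(1-u)/(1-v)$, and
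\begin{equation}\label{eq:mean}
px+(1-p)y=1-\frac{(u-v)(v-p)}{v(1-v)}.
\end{equation}
Since $v(1-v)\le1/4$, we can take $\eta=\epsilon^2$. So it remains to show that $\Prob(Z\ge u\mid\cF_t)\le W_t$.

Both $z/(z-h)$ and $(1-z)/(1-z+h)$ are nonnegative and decreasing on $[u,1]$. Hence $f_t(z)/f_t(z-h)$ is largest at $z=u$, that is,
\begin{equation}\label{eq:shift}
f_t(z)\le W_t\,f_t(z-h),\qquad u\le z\le1.
\end{equation}
Integrating \eqref{eq:shift} gives $\int_u^1f_t\le W_t\int_0^1f_t$, which is the claim for $\theta(t)$. If $\hat p(t)\ge u$, then \eqref{eq:shift} at the maximiser $z=\hat p(t)$ forces $W_t\ge1$, which is the claim for $\hat p(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
\textbf{LCB:} We show that arm $K$ is almost always last, and then repeat the proof of Theorem~\ref{thm:LCB}. Let $C_s$ be the event that arm $K$ is last in $\cL_{s+1}$. It can fail only in the following three ways.

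First, the initial phase may be unfinished. It consists of at most $K$ waits, each ending with probability at least $\min_i\mu_i$ per slot, so this is exponentially unlikely in $s$. Second, we may have $L_K(s)\le p_{K-1}$. This implies \eqref{eq:bad} for arm $K$ at time $s$, which is exponentially unlikely because $\bar\mu_K>0$. Third, we may have $L_i(s)\ge p_i$ for some $i<K$. By Hoeffding's inequality \cite{hoeffding}, the mean of $k$ independent $\mathrm{Ber}(p)$ variables is at least $p+\delta$ with probability at most $e^{-2k\delta^2}$. A union bound over the values $1,\dots,s$ of $S_i(s)$ gives $\Prob(L_i(s)\ge p_i)\le s^{-3}$. Thus $\Prob(C_s^c)=\OO(s^{-3})$.

Fix $t\ge2$ and put $n=\lfloor t/2\rfloor$. Let $H_s=C_n\cap\dots\cap C_{s-1}$, with $H_n$ the sure event. Then $\Prob(H_t^c)=\OO(t^{-2})$. The event $H_{s+1}$ is determined by $\cG_s$. On it, each arm is shown in slot $s+1$ with conditional probability at least
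\[
\gamma=\bigl(\min_i\mu_i\bigr)\prod_{j<K}(1-\mu_j)>0.
\]
For any process $W$ as in Lemma~\ref{lem:contract} and any $s\ge n$, \eqref{eq:step} gives
\[
\E[W_{s+1}\Indc_{H_{s+1}}]\le(1-\eta\gamma)\,\E[W_s\Indc_{H_s}].
\]
As $\E[W_n]\le1$, we obtain $\E[W_t\Indc_{H_t}]\le(1-\eta\gamma)^{t/2}$. The proofs of Theorem~\ref{thm:LCB} and Lemma~\ref{lem:tail} bound $\Indc\{\cL_{t+1}\ne\cL^*\}$ pointwise by $(t+1)^2$ times a sum of at most $3K$ such variables $W_t$, each with a fixed $\eta>0$. Hence $\Prob(\cL_{t+1}\ne\cL^*)=\OO(t^{-2})$, and \eqref{eq:regret} applies.

\textbf{TS:} We charge mistakes to observations through the posterior odds, a device due to Agrawal and Goyal \cite{agrawal}. Let
\[
J_i=\{z\in[0,1]:|z-p_i|<\Delta_i'/2\},
\]
and let $B_i(t)$ be the event that $\theta_j(t)\in J_j$ for all $j>i$. If $\cL_{t+1}\ne\cL^*$, then there is a largest $i$ with $\theta_i(t)\notin J_i$, and $B_i(t)$ holds for it.

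Fix $i$. Let $f_t$ be its likelihood function, as in the proof of Lemma~\ref{lem:tail}, and put $Q_t=\int_{[0,1]\setminus J_i}f_t\big/\int_{J_i}f_t$. If $B_i(t)$ holds and $\theta_i(t)\in J_i$, only arms $j<i$ can precede arm $i$. It is then shown with probability at least $\nu_i=\mu_i\prod_{j<i}(1-\mu_j)>0$. Since the samples are independent given $\cF_t$,
\begin{align*}
&\Prob(B_i(t),\,\theta_i(t)\notin J_i\mid\cF_t)\\
&\qquad=Q_t\,\Prob(B_i(t),\,\theta_i(t)\in J_i\mid\cF_t)\\
&\qquad\le Q_t\,\Prob(I_{t+1}=i\mid\cF_t)/\nu_i.
\end{align*}
By \eqref{eq:regret}, it suffices to prove
\begin{equation}\label{eq:odds}
\sum_{t\ge0}\E[Q_t\Indc\{I_{t+1}=i\}]<\infty.
\end{equation}

Put $d=\Delta_i'/6$. By symmetry, we need only treat the part of $Q_t$ that comes from $U=[p_i+3d,1]$, when $U$ is nonempty. As is usual in proofs of posterior concentration \cite{ghosal}, we restrict the denominator to a small set, here $V=[p_i+d,p_i+2d]\subset J_i$. The Cauchy--Schwarz inequality gives $d^2\le\int_Vf_t\int_V(1/f_t)$, so
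\[
\frac{\int_Uf_t}{\int_{J_i}f_t}\le\frac1{d^2}\int_U\int_V\frac{f_t(u)}{f_t(v)}\,\mathrm dv\,\mathrm du.
\]
For $u\in U$ and $v\in V$, identity \eqref{eq:mean} shows that Lemma~\ref{lem:contract} applies to $W_t=f_t(u)/f_t(v)$ with $\eta=4d^2$. Taking expectations in \eqref{eq:step} and telescoping,
\[
4d^2\sum_{t\ge0}\E[W_t\Indc\{I_{t+1}=i\}]\le W_0=1.
\]
Integrating over $u$ and $v$ shows that $U$ contributes at most $1/(4d^3)$ to the sum in \eqref{eq:odds}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Given the outputs, $\cL^*$ does at least as well as any ordering, and it always shows an arm with error probability at most $p_m$. Hence
\[
\cR^\pi(T)\ge(p_K-p_m)\,\E[S_K(T)].
\]
Let $F$ be the random set of arms that are shown only finitely often. By monotone convergence, it suffices to prove that $K\notin F$ almost surely. We use L\'evy's extension of the Borel--Cantelli lemma \cite[Section 12.15]{williams}: almost surely, infinitely many events of an adapted sequence occur if their conditional probabilities given the past have infinite sum.

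\textbf{LCB:} The initial phase ends almost surely. The ratio $L_i(t)/\sqrt{\log t}$ has a negative limit for $i\in F$ and tends to zero for $i\notin F$. If $F$ is nonempty, some $i\in F$ is therefore placed first infinitely often. Each time it is shown with conditional probability $\mu_i$. By L\'evy's lemma, $F$ is almost surely empty.

\textbf{TS:} The posterior of an arm in $F$ is eventually a fixed Beta distribution, with positive mass on both sides of $p_1/2$. For $j\notin F$, the posterior mean tends to $p_j$ by the strong law of large numbers and the variance tends to zero, so the mass above $p_1/2$ tends to one. On the event $K\in F$, the probability given $\cF_t$ that $\theta_K(t)<p_1/2<\theta_j(t)$ for all $j<K$ thus stays bounded away from zero. So does $\Prob(I_{t+1}=K\mid\cF_t)$. By L\'evy's lemma, $\Prob(K\in F)=0$.
\end{proof}

\end{document}
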